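\documentclass[a4paper,10pt]{article}

\usepackage{amsmath,amsthm}

\newcommand{\RR}{\mathbf{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\newcommand{\Uad}{{U_\textup{ad}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}

\title{Which paths are possible for Tikhonov regularization with inactive constraints?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Tikhonov regularization with pointwise bounds, for exact data and a smooth solution which lies strictly between smooth bounds. Under a source condition and suitable mapping properties such bounds have no effect for small parameters. We characterize what they can do otherwise. Remove an arbitrarily small ball from the domain. On the rest, a convergent sequence of smooth admissible approximations eventually coincides with regularized solutions for some injective Fredholm operator with smooth kernel if and only if it has finite quadratic variation in $L^2$. This is false without the bounds. By the same construction, the error can rebound to nearly its square root as the parameter decreases. We also show that the $L^2$-rate $(\log\log 1/\alpha)^{-p}$ guarantees, for all operators, that the bounds become inactive at almost every point if and only if $p>2$.
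\end{abstract}

\section{Introduction}

This paper is about the influence of inequality constraints which are inactive at the solution of an ill-posed problem. Let $D\subset\RR^N$ be a bounded Lipschitz domain, $D'\subset D$, $U=L^2(D)$, and let $S:U\to Y$ be a bounded linear operator into a Hilbert space. For $y_d\in Y$ and bounded functions $b$ and $\psi$ we study
\begin{equation}\label{eq:P}\tag{$P$}
\min\norm{Su-y_d}^2\quad\text{s.t.}\quad 0\le u\le b\text{ on }D,\quad Su\le\psi\text{ on }D'
\end{equation}
and its joint Tikhonov- and Lavrentiev-regularization
\begin{equation}\label{eq:Pal}\tag{$P_\alpha^\lambda$}
\min\norm{Su-y_d}^2+\alpha\norm{u}^2\quad\text{s.t.}\quad 0\le u\le b\text{ on }D,\quad \lambda u+Su\le\psi\text{ on }D'.
\end{equation}
We write $\bar u$ for the solution of \eqref{eq:P} with minimal norm, $u_\alpha^\lambda$ for the solution of \eqref{eq:Pal}, and $u_\alpha=u_\alpha^0$.

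Lorenz and R\"osch \cite[Theorem 4.1]{LR} considered the case in which $\bar u$ keeps a positive distance from all constraints. They assumed the source condition $\bar u=S^*w$, and a dense range and mapping properties of $S$ which hold for injective symmetric Fredholm operators with smooth kernels. Their conclusion is that no constraint is active at $u_\alpha$ for small $\alpha$. The path $\alpha\mapsto u_\alpha$ then ends as the path of the linear, unconstrained method.

The source condition is hard to verify, and for smooth kernels it is very restrictive. So we keep the other assumptions and ask: \emph{Which paths can occur if the source condition is dropped?} One might expect something close to the linear method, since $u_\alpha\to\bar u$ and the constraints can only be active on sets whose measure tends to zero. This expectation is wrong.

Let us describe the results. We fix smooth functions $0<\bar u<b$ on $\bar D$, exact data $y_d=S\bar u$, and an arbitrarily small ball $B\subset D$. An elementary estimate shows that the path always has finite quadratic variation in $L^2$. Theorem~\ref{thm:main} says that, outside $B$ and along a sequence of parameters, nothing else can be said. Every smooth admissible sequence which tends to $\bar u$ with finite quadratic variation is, up to finitely many terms, reproduced exactly on $D\setminus B$. The operator depends on the sequence, and it can be chosen injective, symmetric and with a $C^\infty$ kernel.

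The construction is quantitative and gives two sharp statements about the error on all of $D$. First, $\norm{u_\alpha-\bar u}$ is monotone in $\alpha$ for the linear method. With inactive bounds it can rebound to nearly its square root, and not further (Corollary~\ref{cor:rebound}). Second, put
\[
\ell(t)=\log\log(e^e+1/t).
\]
If $\norm{u_\alpha-\bar u}=O(\ell(\alpha)^{-p})$ with $p>2$, then the bounds become inactive at almost every point (Theorem~\ref{thm:ae}). However, the error can be $o(\ell(\alpha)^{-2})$ while every point of $D\setminus B$ hits both bounds infinitely often (Theorem~\ref{thm:sharp}). For the linear method, $p>1$ already gives convergence almost everywhere.

The theory of constrained Tikhonov regularization has concentrated on norm estimates under source and measure conditions, see \cite{Neu}, \cite[Section 5.4]{EHN} and \cite{WW,vD}. We know of no earlier description of the possible paths. The closest results are examples of Tikhonov paths of infinite length due to Torralba and to Bolte and Pauwels, see \cite{BP}. There one is free to design a general convex objective. Here the objective is quadratic, and the only nonlinearity is a pair of bounds which the solution does not touch. In spirit, our main theorem resembles the result of Greenbaum, Pt\'ak and Strako\v s \cite{GPS} on prescribed convergence curves for GMRES.

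For the pointwise results we borrow two classical ideas from orthogonal series \cite{KS}. These are the Rademacher--Menshov argument, in the superadditive form of M\'oricz \cite{Mor}, and Menshov's moving logarithmic peak. In linear spectral theory such arguments are well established, see \cite{CDY,CW} and the references there.

Section 2 collects elementary estimates. Section 3 contains the construction and the characterization, and Section 4 treats the activity of the bounds. State constraints and the Lavrentiev term are discussed in Section 5, and two differential equations in Section 6.

\section{Preliminary results}

In this section the admissible set $\Uad$ may be any closed convex subset of $U$ on which $\norm{Su-y_d}$ attains its minimum. It is well known that $u_\alpha\to\bar u$ in $U$ for $\alpha\to0$, and that $u_\alpha$ is characterized by
\begin{equation}\label{eq:proj}
u_\alpha=P_\Uad\bigl(S^*(y_d-Su_\alpha)/\alpha\bigr),
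\end{equation}
see \cite{EHN,LR}. We set $u_0=\bar u$ and
\[
g(\alpha)=\norm{\bar u}^2-\norm{u_\alpha}^2 .
\]
The following estimate is standard, compare \cite[Lemma 2.2]{Sh}.

\begin{lemma}\label{lem:basic}
For $0\le\beta<\alpha$ it holds that
\begin{equation}\label{eq:basic}
\norm{u_\alpha-u_\beta}^2\le\frac{\alpha-\beta}{\alpha+\beta}\bigl(g(\alpha)-g(\beta)\bigr).
\end{equation}
In particular, $g$ is nondecreasing and
\begin{equation}\label{eq:rebound}
\norm{u_\beta-\bar u}^2\le g(\beta)\le g(\alpha)\le2\norm{\bar u}\norm{u_\alpha-\bar u}.
\end{equation}
\end{lemma}

\begin{proof}
Adding the variational inequalities for $u_\alpha$ and $u_\beta$ gives
\begin{equation}\label{eq:vi}
\norm{S(u_\alpha-u_\beta)}^2+\scp{\alpha u_\alpha-\beta u_\beta}{u_\alpha-u_\beta}\le0 .
\end{equation}
Now insert $2(\alpha u_\alpha-\beta u_\beta)=(\alpha+\beta)(u_\alpha-u_\beta)+(\alpha-\beta)(u_\alpha+u_\beta)$ to get \eqref{eq:basic}. The last inequality in \eqref{eq:rebound} follows from $\norm{u_\alpha}\le\norm{\bar u}$.
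\end{proof}

By \eqref{eq:basic} the path is locally Lipschitz on $(0,\infty)$, and its derivative satisfies $2\alpha\norm{\dot u_\alpha}^2\le g'(\alpha)$ almost everywhere. Integrating $\dot u$, we obtain a representative for which $\alpha\mapsto u_\alpha(x)$ is continuous for almost every $x$. We always use this one. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:osc}
\Bigl\|\sup_{a\le\alpha\le2a}|u_\alpha-u_a|\Bigr\|^2\le a\int_a^{2a}\norm{\dot u_\alpha}^2\,d\alpha\le g(2a)-g(a).
\end{equation}

\begin{definition}
For a sequence $(h_n)$ in a Hilbert space let $V_n$ be the supremum of $\sum_i\norm{h_{k_i}-h_{k_{i+1}}}^2$ over all finite chains $n\le k_1<k_2<\cdots$. The sequence has \emph{finite quadratic variation} if $V_1<\infty$.
\end{definition}

\begin{lemma}\label{lem:var}
If $h_n\to0$ has finite quadratic variation, then $V_n\downarrow0$, $\norm{h_j}^2\le V_j$, and $\norm{h_j-h_n}^2\le V_j-V_n$ for $j<n$.
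\end{lemma}

\begin{proof}
The last inequality follows by putting $j$ and $n$ in front of a chain in $[n,\infty)$. Letting $n\to\infty$ gives $\norm{h_j}^2\le V_j$. If $V_n$ did not tend to zero, concatenation of chains would give $V_1=\infty$.
\end{proof}

\section{Prescribed paths for constrained Tikhonov regularization}\label{sec:paths}

Throughout this section we assume that
\begin{equation}\label{eq:standing}
D'=\emptyset,\qquad \bar u,b\in C^\infty(\bar D),\qquad 0<\bar u<b\text{ on }\bar D .
\end{equation}
We fix an open ball $B$ with $\bar B\subset D$, and open balls $B_0,B_1$ with disjoint closures contained in $B$. Let $\cS$ be the class of injective, selfadjoint, nonnegative integral operators on $L^2(D)$ with kernel in $C^\infty(\bar D\times\bar D)$. For $S\in\cS$ we always take $y_d=S\bar u$, so that $\bar u$ is the only solution of \eqref{eq:P}. These operators have dense range and the mapping properties required in \cite[Theorem 4.1]{LR}. By \eqref{eq:proj}, $u_\alpha(x)$ is continuous in $(\alpha,x)$.

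Let us explain the idea. To prescribe $u_{\alpha_n}=\bar u-v_n$, we need functions $z_n$ with $P_{[0,b]}z_n=\bar u-v_n$ and an operator with $S^*Sv_n=\alpha_nz_n$. This forces the matrix $(\alpha_k\scp{z_k}{v_n})$ to be symmetric. At step $k$ we let the lower bound be active on a thin slab in $B_0$, where $z_k$ may be very negative. At later steps, the values of $v_n$ on this slab cost little in $L^2$ but have a large effect on $\scp{z_k}{v_n}$. They serve as slack variables which restore the symmetry.

\begin{proposition}\label{prop:real}
There are constants $\eps,C>0$, depending only on $D,\bar u,b,B_0$, with the following property. Let $\eps\ge g_0>g_1>\cdots\to0$ and set
\[
\delta_n=g_n-g_{n+1},\qquad \mu_n=g_n\delta_{n-1},\qquad \Lambda_n^2=\sum_{k=1}^n\frac{\delta_{k-1}}{g_k}.
\]
Assume that $h_n\in C^\infty(\bar D)$ and $\alpha_n>0$, $n\ge1$, satisfy:
\begin{itemize}
\item[\rm(H1)] $h_n=0$ on $B_0$, $0\le\bar u-h_n\le b$, $h_n\to0$ in $U$, and $\norm{h_j-h_n}^2\le\eps(g_j-g_n)$ for $j<n$.
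\item[\rm(H2)] $\scp{\bar u}{h_n}=0$ for all $n$, and for each polynomial $\pi$ we have $\scp{\bar u\pi}{h_n}=0$ for all large $n$.
\item[\rm(H3)] For every integer $r\ge0$,
\[
\sum_{1\le k<n}\frac{\alpha_n}{\alpha_k\delta_k\delta_n}\le\frac18,\qquad
\sum_n\sqrt{\frac{\alpha_n}{\delta_n}}\Bigl(\norm{h_n}_{C^r}+\max_{k\le n}\mu_k^{-r-1}\Bigr)<\infty ,
\]
where the first sum runs over all pairs $(k,n)$.
\end{itemize}
Then there is $S\in\cS$ such that for all $n\ge1$
\[
u_{\alpha_n}=\bar u-h_n\text{ on }D\setminus B_0,\qquad g(\alpha_n)=g_n,
\]
\begin{equation}\label{eq:errbound}
\norm{u_{\alpha_n}-\bar u}\le2\norm{h_n}+Cg_n(1+\Lambda_n).
\end{equation}
\end{proposition}

Note that (H3) implies $\alpha_n\downarrow0$. It can always be met by choosing the $\alpha_n$ recursively small enough.

\begin{proof}
Below, $C$ never depends on $\eps$ or on the sequences, and $\eps\le1/8$ is decreased finitely many times. The assumptions give
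\begin{equation}\label{eq:small}
\norm{h_n}^2\le\eps g_n,\qquad \mu_n\le\eps\delta_{n-1},\qquad \sum_k\frac{\mu_k}{g_k}\le\eps,\qquad g_n\Lambda_n^2\le\eps,
\end{equation}
and $\alpha_n/\alpha_k\le\delta_{n-1}\delta_n/8$ for $k<n$.

\emph{Step 1: The slabs.}
Fix $\rho\in(0,1)$ with $(1+\rho)\bar u\le b$, a closed cube $K\subset B_0$, and $\theta_0\in C_c^\infty(B_0\setminus K)$ with $\scp{\bar u}{\theta_0}=1$. We place open slabs $K_1,K_2,\dots$ of thickness $\mu_1,\mu_2,\dots$ side by side in $K$. They fit for small $\eps$, and they accumulate only at a hyperplane $\Sigma$.

Choose $\vartheta_n\in C_c^\infty(K_n)$ with $-\rho\le\vartheta_n\le1$ and $\int\bar u^2\vartheta_n=0$, equal to $1$ on a box which fills a fixed fraction of $K_n$. For this, rescale two fixed bumps with disjoint supports, a small and a large one, and subtract a suitable multiple of the large one from the small one. Put $\theta_n=\bar u\vartheta_n$. Let $\xi_n\ge0$ be a rescaled bump supported in that box, with $\scp{\xi_n}{\theta_n}=1$. Then for $n\ge1$
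\[
\scp{\bar u}{\theta_n}=0,\qquad C^{-1}\mu_n\le\norm{\theta_n}^2\le C\mu_n,\qquad \norm{\theta_n}_{C^r}+\norm{\xi_n}_{C^r}\le C_r\mu_n^{-r-1}.
\]

\emph{Step 2: Symmetry.}
We construct inductively
\[
v_n=h_n+\sum_{k=0}^ns_{kn}\theta_k,\qquad s_{nn}=1,
\]
together with
\[
\tilde u_n=\bar u-v_n,\qquad m_n=\tfrac12(g_n-\norm{v_n}^2)-\tfrac18\delta_n,\qquad z_n=\tilde u_n-m_n\xi_n,
\]
such that
\begin{gather}
\norm{v_n}^2\le\tfrac14g_n,\qquad s_{0n}=\scp{\bar u}{v_n}=\tfrac12(g_n+\norm{v_n}^2),\label{eq:A}\\
\alpha_k\scp{z_k}{v_n}=\alpha_n\scp{z_n}{v_k}\qquad(1\le k<n).\label{eq:B}
\end{gather}
Observe that \eqref{eq:A} implies
\begin{equation}\label{eq:A2}
\norm{\bar u}^2-\norm{\tilde u_n}^2=g_n,\qquad \tfrac14g_n\le m_n\le\tfrac12g_n,\qquad \scp{z_n}{v_n}=\tfrac18\delta_n .
\end{equation}

Suppose that $v_1,\dots,v_{n-1}$ are given. For $\norm v^2\le g_n/4$ and $1\le k<n$ define
\begin{align*}
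s_0(v)&=\tfrac12(g_n+\norm v^2),\\
s_k(v)&=\frac1{m_k}\Bigl(s_0(v)-\scp{v_k}{v}-\frac{\alpha_n}{\alpha_k}\scp{\bar u-v}{v_k}\Bigr),\\
\Phi(v)&=h_n+\theta_n+\sum_{k=0}^{n-1}s_k(v)\theta_k .
\end{align*}
We have $s_0(v)\le g_n$ and $|\scp{\bar u-v}{v_k}|\le\frac58g_k+\frac14g_k\le g_k$. Since $\alpha_n/\alpha_k\le g_n$, it follows that
\[
|s_k(v)|\le 8g_n/g_k+2\norm v/\sqrt{g_k}.
\]
The $\theta_k$ have disjoint supports and $\Lambda_n^2=\sum_{k\le n}\mu_k/g_k^2$. Hence \eqref{eq:small} gives
\begin{equation}\label{eq:Phi}
\norm{\Phi(v)}\le\norm{h_n}+Cg_n(1+\Lambda_n)+C\sqrt\eps\,\norm v\le C\sqrt{\eps g_n}.
\end{equation}
For small $\eps$, the continuous map $\Phi$ therefore sends the ball $\norm v^2\le g_n/4$ into a finite dimensional part of itself. By Brouwer's theorem it has a fixed point $v_n$.

Property \eqref{eq:A} follows from $\scp{\bar u}{h_n}=0$. For \eqref{eq:B}, note that $\scp{\xi_n}{v_k}=0$ for $k<n$, and
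\begin{equation}\label{eq:zv}
\scp{z_k}{v_n}=s_{0n}-\scp{v_k}{v_n}-m_ks_{kn}=\frac{\alpha_n}{\alpha_k}\scp{\tilde u_n}{v_k}.
\end{equation}
This completes the induction. We record that
\begin{equation}\label{eq:C}
|\scp{z_n}{v_k}|\le g_k,\qquad |\scp{z_k}{v_n}|\le\tfrac18\delta_{n-1}\delta_ng_k\qquad(k<n).
\end{equation}
Moreover, \eqref{eq:Phi} gives $\norm{v_n}^2\le C\eps g_n$, and it bounds $\norm{v_n}$ by the right hand side of \eqref{eq:errbound}.

\emph{Step 3: Admissibility.}
We fix $n$ and prove $-\rho\le s_{jn}\le1$ by downward induction on $j=n,\dots,1$. The case $j=n$ is clear. Let $j<n$, assume the claim for larger indices, and set $e=v_j-v_n$ and $\gamma=g_j-g_n$. By \eqref{eq:A},
\[
|\scp{\bar u}{e}|=|s_{0j}-s_{0n}|\le\tfrac12\sqrt{g_j}\,(\sqrt\gamma+\norm e).
\]
For $1\le k\le j$ we get $|\scp{z_k}{e}|\le\gamma/4$ from \eqref{eq:A2} and \eqref{eq:C}, because $\delta_j,\delta_{n-1}\le\gamma$. We also have
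\begin{equation}\label{eq:diff}
m_k(s_{kj}-s_{kn})=\scp{\tilde u_k}{e}-\scp{z_k}{e}.
\end{equation}
Using $\tilde u_k=\bar u-v_k$ and $\gamma\le g_j\le g_k$, we obtain
\[
|s_{kj}-s_{kn}|\le4(\sqrt\gamma+\norm e)/\sqrt{g_k}\qquad(1\le k\le j).
\]
Now we add the contributions of $h_j-h_n$ and of all $\theta_k$ to $\norm e^2$. By the induction hypothesis and \eqref{eq:small},
\[
\norm e^2\le\eps\gamma+C\Bigl(g_j+\sum_{k=1}^j\frac{\mu_k}{g_k}\Bigr)(\gamma+\norm e^2)+C\sum_{k=j+1}^n\mu_k\le C\eps(\gamma+\norm e^2).
\]
Thus $\norm e^2\le\gamma/4$ for small $\eps$. Since $e=\tilde u_n-\tilde u_j$, \eqref{eq:A2} yields $\scp{\tilde u_j}{e}=\frac12(\gamma-\norm e^2)\ge\frac38\gamma$. Therefore \eqref{eq:diff} with $k=j$ gives $m_j(1-s_{jn})\ge\gamma/8>0$. On the other hand, \eqref{eq:zv} and \eqref{eq:C} show
\[
m_js_{jn}\ge\tfrac12\norm{v_n}^2-\scp{v_j}{v_n}-\eps g_j\ge-\tfrac12\norm{v_j}^2-\eps g_j\ge-C\eps g_j .
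\]
So $s_{jn}\ge-\rho$ for small $\eps$, and the claim is proved.

It follows that $-\rho\le s_{kn}\vartheta_k\le1$, and hence $0\le\tilde u_n\le b$ on the slabs. The same holds on the support of $\theta_0$, since $0\le s_{0n}\le\eps$, and elsewhere by (H1). Finally, $\tilde u_n=0$ on the support of $\xi_n$. Consequently,
\begin{equation}\label{eq:Pz}
\tilde u_n=P_{[0,b]}z_n .
\end{equation}

\emph{Step 4: The operator.}
Put $d_n=\delta_n/8$ and define $Z:U\to\ell^2$ and an infinite matrix $M$ by
\[
(Zu)_n=\sqrt{\alpha_n/d_n}\,\scp{z_n}{u},\qquad M_{kn}=\frac{\alpha_k\scp{z_k}{v_n}}{\sqrt{\alpha_kd_k\alpha_nd_n}}.
\]
By (H3), $Z^*$ is bounded from $\ell^2$ to $C^r(\bar D)$ for every $r$. The matrix $M$ is symmetric with unit diagonal, and \eqref{eq:B} and \eqref{eq:C} give $M_{kn}^2\le\alpha_n/(\alpha_k\delta_k\delta_n)$ for $k<n$. So $M-I$ has Hilbert--Schmidt norm at most $1/2$, and $M$ is positive and boundedly invertible. With the unit vectors $\mathbf e_n$ of $\ell^2$ we have
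\begin{equation}\label{eq:Zv}
Zv_n=\sqrt{\alpha_nd_n}\,M\mathbf e_n .
\end{equation}

Let $\mathcal Z$ be the space of functions in $C^\infty(\bar D)$ which are orthogonal to all $v_n$. Choose an $L^2$-dense sequence $(\zeta_i)$ in $\mathcal Z$, put $c_i=2^{-i}/(1+\norm{\zeta_i}_{C^i})$, and define
\[
Au=\bigl(M^{-1/2}Zu,\ (c_i\scp{\zeta_i}{u})_i\bigr)\in\ell^2\oplus\ell^2,\qquad S=(A^*A)^{1/2}.
\]
Then \eqref{eq:Zv} gives $S^*Sv_n=Z^*M^{-1}Zv_n=\alpha_nz_n$. By \eqref{eq:Pz} and \eqref{eq:proj} this means $u_{\alpha_n}=\tilde u_n$.

By polar decomposition, $S$ is the product of $A^*$ and a partial isometry. Hence $S$ is bounded from $U$ to every $C^r(\bar D)$. Its positive eigenvalues $\sigma_i$ therefore decay faster than any power of $i$, and the normalized eigenfunctions satisfy $\norm{\phi_i}_{C^r}\le C_r/\sigma_i$ for every $r$. Interpolating between a large $r$ and $\norm{\phi_i}=1$ improves this to $\norm{\phi_i}_{C^r}\le C_r'\sigma_i^{-1/4}$. So the kernel $\sum_i\sigma_i\phi_i(x)\phi_i(x')$ converges in every $C^r(\bar D\times\bar D)$.

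\emph{Step 5: Injectivity.}
Let $Sw=0$. Then $Zw=0$ and $w\perp\mathcal Z$. Suppose that a smooth function $\zeta$ is orthogonal to all but finitely many $v_n$, and put $a_n=\scp{\zeta}{v_n}/\sqrt{\alpha_nd_n}$. By \eqref{eq:Zv}, $\zeta-Z^*M^{-1}a\in\mathcal Z$. Hence $w\perp\zeta$.

Let $\eta_0$ be smooth, equal to $1$ outside $B_0$, and equal to $0$ on $K$ and on the support of $\theta_0$. By (H2) we may take $\zeta=\eta_0\bar u\pi$ for any polynomial $\pi$. This shows $w=0$ outside $B_0$. Next, let $\Pi$ be the orthogonal projection onto the closed span of the $\theta_k$. For $\zeta\in C_c^\infty(B_0\setminus\Sigma)$ the function $\Pi\zeta$ is a finite sum, so $\zeta-\Pi\zeta\in\mathcal Z$. It follows that $w=\Pi w=\sum_{k\ge0}w_k\theta_k$. The equation $Zw=0$ now reads
\begin{equation}\label{eq:null}
w_0-\scp{v_n}{w}-m_nw_n=0\qquad(n\ge1).
\end{equation}
In particular, $m_nw_n\to w_0$. If $w_0\ne0$, then $|w_n|\ge|w_0|/g_n$ for large $n$. This contradicts $w\in L^2(D)$, because
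\[
\sum_n\frac{\mu_n}{g_n^2}=\sum_n\Bigl(\frac{g_{n-1}}{g_n}-1\Bigr)\ge\sum_n\log\frac{g_{n-1}}{g_n}=\infty .
\]
So $w_0=0$. If $n$ were the first index with $w_n\ne0$, then \eqref{eq:null} would give $(\norm{\theta_n}^2+m_n)w_n=0$, which is impossible. Thus $w=0$ and $S\in\cS$.
\end{proof}

Condition (H2) can be arranged by a correction in $B_1$. The functions $\bar ux^\nu$, $|\nu|\le\kappa$, are linearly independent on $B_1$, so they have a biorthogonal system $\varphi_{\nu,\kappa}\in C_c^\infty(B_1)$. We set
\[
R_\kappa h=\sum_{|\nu|\le\kappa}\scp{\bar ux^\nu}{h}\,\varphi_{\nu,\kappa}.
\]
Then $h-R_\kappa h$ is orthogonal to $\bar u\pi$ whenever $\deg\pi\le\kappa$, and there are constants $C_\kappa$ with
\begin{equation}\label{eq:R}
\norm{R_\kappa h}+\norm{R_\kappa h}_{C^\kappa}\le C_\kappa\norm h_{L^1}.
\end{equation}
Now we can state the main result.

\begin{theorem}\label{thm:main}
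Assume \eqref{eq:standing}, and let $f_n\in C^\infty(\bar D)$ satisfy $0\le f_n\le b$. The following are equivalent:
\begin{enumerate}
\item[\rm(i)] In $L^2(D\setminus B)$, the sequence $(f_n)$ converges to $\bar u$ and has finite quadratic variation.
\item[\rm(ii)] There are $S\in\cS$ and parameters $\alpha_n\downarrow0$ such that $u_{\alpha_n}=f_n$ on $D\setminus B$ for all large $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
If (ii) holds, then (i) follows from $u_\alpha\to\bar u$ and by summing \eqref{eq:basic} along a chain.

Assume (i). Choose smooth cutoffs $0\le\eta_n\le1$, equal to $1$ outside $B$ and to $0$ on $B_0\cup B_1$, such that $h_n^0=\eta_n(\bar u-f_n)$ satisfies $\norm{h_n^0}_{L^2(B)}\le2^{-n}$. Then $0\le\bar u-h_n^0\le b$, and $(h_n^0)$ tends to zero with finite quadratic variation in $L^2(D)$. Let $V_n^0$ be its tail variations.

By Lemma~\ref{lem:var} there are indices $n_0<n_1<\cdots$ with $|D|\,C_\kappa^2V^0_{n_\kappa}\le2^{-\kappa}$. For $n_\kappa\le n<n_{\kappa+1}$ put $h_n=h_n^0-R_\kappa h_n^0$. Then (H2) holds. By \eqref{eq:R} the corrections tend to zero uniformly, so $0\le\bar u-h_n\le b$ for large $n$.

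The corrections also have finite quadratic variation. Indeed, along any chain, their squared increments inside the range $[n_\kappa,n_{\kappa+1})$ sum to at most $2^{-\kappa}$. At most one increment leaves this range, and its square is at most $4\cdot2^{-\kappa}$.

Thus $(h_n)$ has finite tail variations $V_n$, and we set $g_n=V_n/\eps+2^{-n}$. After discarding finitely many terms, $g_0\le\eps$, and (H1) holds by Lemma~\ref{lem:var}. We choose $\alpha_n$ according to (H3) and apply Proposition~\ref{prop:real}. Since $\bar u-h_n=f_n$ outside $B$, this proves (ii).
\end{proof}

The ball cannot be omitted, since on the whole domain $\norm{u_\alpha}$ is monotone. The bounds cannot be omitted either. If $E$ is the spectral measure of $S^*S$, the unconstrained solutions are
\begin{equation}\label{eq:linear}
\hat u_\alpha=\int\frac{t}{t+\alpha}\,dE_t\,\bar u .
\end{equation}
Hence $\alpha\mapsto\scp{\phi}{\hat u_\alpha}$ has total variation at most $\norm\phi\norm{\bar u}$ for every $\phi\in U$. For a small nonzero $\phi\in C_c^\infty(D\setminus\bar B)$, the sequence $f_n=\bar u+(-1)^n\phi/n$ therefore never occurs without constraints. By Theorem~\ref{thm:main} it does occur with them, although these $f_n$ do not come near the bounds.

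Formula \eqref{eq:linear} also shows that $\norm{\hat u_\alpha-\bar u}$ decreases with $\alpha$. For the constrained method we only have \eqref{eq:rebound}, and the exponent there is optimal.

\begin{corollary}\label{cor:rebound}
Assume \eqref{eq:standing}. There are $S\in\cS$ and parameters $0<\beta_k'<\beta_k\to0$ such that, for every $\nu>1/2$ and all large $k$,
\[
\norm{u_{\beta_k'}-\bar u}\ge\norm{u_{\beta_k}-\bar u}^{\nu}.
\]
\end{corollary}

\begin{proof}
For each $\kappa$ fix $\phi_\kappa\in C_c^\infty(B_1)$ of norm one which is orthogonal to $\bar u\pi$ for $\deg\pi\le\kappa$. Let $\kappa(n)\to\infty$ so slowly that $2^{-n}\phi_{\kappa(n)}\to0$ uniformly. Put $h_n=2^{-n}\phi_{\kappa(n)}$ for odd $n$, $h_n=0$ for even $n$, and $g_n=6\cdot4^{-n}/\eps$. Starting from a large index, Proposition~\ref{prop:real} applies with suitable $\alpha_n$, and $\Lambda_n^2\le3n$. The error at $\alpha_{2k}$ is $O(\sqrt k\,16^{-k})$ by \eqref{eq:errbound}. The error at $\alpha_{2k+1}$ is at least $\norm{h_{2k+1}}=4^{-k}/2$.
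\end{proof}

\section{Activity of the constraints}

We now ask at which points the bounds become inactive. The first result holds in the general setting of Section 2. We use the convention $1/\ell(0)=0$.

\begin{theorem}\label{thm:ae}
Assume one of the following conditions:
\begin{enumerate}
\item[\rm(a)] $\norm{u_\alpha-\bar u}=O(\ell(\alpha)^{-p})$ for $\alpha\to0$, with some $p>2$.
\item[\rm(b)] $\bar u=P_\Uad\bigl(\ell(S^*S)^{-1}w\bigr)$ for some $w\in U$.
\end{enumerate}
Then $u_\alpha\to\bar u$ almost everywhere for $\alpha\to0$. In particular, for almost every $x$ with $0<\bar u(x)<b(x)$ there is $\alpha_0(x)>0$ such that $0<u_\alpha(x)<b(x)$ for all $\alpha<\alpha_0(x)$.
\end{theorem}

\begin{proof}
Put $a_k=2^{-2^k}$ and $\Gamma_k=g(a_k)$. Note that $\ell(a_k)$ is comparable to $k+1$. We first show
\begin{equation}\label{eq:Gamma}
\sum_k(k+1)\Gamma_k<\infty .
\end{equation}
In case (a) this follows from \eqref{eq:rebound}. In case (b) let $z=\ell(S^*S)^{-1}w$, $v=\bar u-u_\alpha$ and $\omega(\alpha)=\alpha\scp{(\alpha+S^*S)^{-1}z}{z}$. From \eqref{eq:vi} with $\beta=0$, the projection property and the Cauchy--Schwarz inequality we get
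\[
\norm v^2+\tfrac1\alpha\norm{Sv}^2\le\scp{\bar u}{v}\le\scp zv\le\sqrt{\omega(\alpha)}\,\bigl(\norm v^2+\tfrac1\alpha\norm{Sv}^2\bigr)^{1/2}.
\]
Hence $g(\alpha)\le2\scp{\bar u}{v}\le2\omega(\alpha)$. Splitting the sum at the first $k$ with $a_k<t$ shows
\[
\sum_k(k+1)\frac{a_k}{a_k+t}\le C\ell(t)^2 .
\]
So \eqref{eq:Gamma} follows from the spectral theorem.

For $2^k\le j\le2^{k+1}$, the difference $u_{2^{-j}}-u_{a_k}$ is a sum of at most $k+1$ increments over distinct dyadic subintervals of the index range $[2^k,2^{k+1}]$. There are $k+1$ possible lengths. For each length, the squared norms of all increments sum to at most $\Gamma_k-\Gamma_{k+1}$ by \eqref{eq:basic}. The Cauchy--Schwarz inequality gives
\[
\Bigl\|\max_{2^k\le j\le2^{k+1}}|u_{2^{-j}}-u_{a_k}|\Bigr\|^2\le(k+1)^2(\Gamma_k-\Gamma_{k+1}).
\]
Let $W_k=\sup\{|u_\alpha-\bar u|:a_{k+1}\le\alpha\le a_k\}$. With \eqref{eq:rebound} and \eqref{eq:osc} we obtain
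\[
\norm{W_k}^2\le3\Gamma_k+3\bigl((k+1)^2+1\bigr)(\Gamma_k-\Gamma_{k+1}).
\]
Summation by parts and \eqref{eq:Gamma} yield $\sum_k\norm{W_k}^2<\infty$. Thus $W_k\to0$ almost everywhere.
\end{proof}

For the unconstrained method, (a) is far from optimal. By \eqref{eq:linear} we have $\norm{E_{[0,\alpha]}\bar u}\le2\norm{\hat u_\alpha-\bar u}$. So the rate $O(\ell(\alpha)^{-p})$ with $p>1$ already implies that $\bar u$ lies in the range of $\ell(S^*S)^{-1}$, which gives (b). With constraints, even inactive ones, the exponent $2$ cannot be lowered or reached.

\begin{theorem}\label{thm:sharp}
Assume \eqref{eq:standing} and let $B$ be any ball with $\bar B\subset D$. There is $S\in\cS$ such that
\[
\norm{u_\alpha-\bar u}=o\bigl(\ell(\alpha)^{-2}\bigr)\qquad\text{for }\alpha\to0,
\]
and for every $x\in D\setminus B$ each of the equations $u_\alpha(x)=0$ and $u_\alpha(x)=b(x)$ holds for arbitrarily small $\alpha$.
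\end{theorem}

\begin{proof}
Fix $\chi\in C_c^\infty(-2,2)$ with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$, and define
\[
H_L(t)=\frac1L\sum_{l=L+1}^{2L}\chi(2^lt).
\]
This function equals $1$ for $|t|\le4^{-L}$ and vanishes for $|t|\ge2^{-L}$. Moreover,
\begin{equation}\label{eq:peak}
\norm{H_L(\cdot-s)-H_L}_{L^2(\RR)}\le\frac CL\sum_l\min\bigl(2^{-l/2},2^{l/2}|s|\bigr)\le\frac CL\sqrt{|s|}.
\end{equation}

The sequence $(h_n)$ consists of blocks $q\ge q_0$, where $q_0$ is large. In block $q$ we write $L=2^q$. Since the harmonic series diverges, there are intervals $I_q=[t_q-1/q,t_q+1/q]$ such that, for each $x\in D$, the coordinate $x_1$ lies in $I_q$ for infinitely many even and infinitely many odd $q$. Let $\omega_q=\bar u$ for even $q$ and $\omega_q=\bar u-b$ for odd $q$. Fix a smooth cutoff $0\le\eta\le1$ which equals $1$ outside $B$ and $0$ on $B_0\cup B_1$. For $|s-t_q|\le3/q$ put
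\[
F_{q,s}(x)=\eta(x)\,\omega_q(x)\,\chi\bigl(q(x_1-t_q)\bigr)\,H_L(x_1-s).
\]
This function vanishes for $s=t_q\pm3/q$, and its support has measure at most $C2^{-L}$.

Choose $\kappa(q)\to\infty$ with $C_{\kappa(q)}\le2^{L/2}$, and set $h_{q,s}=F_{q,s}-R_{\kappa(q)}F_{q,s}$. By \eqref{eq:R} and the size of the support, the correction is uniformly $O(2^{-L/2})$. Hence $0\le\bar u-h_{q,s}\le b$ for large $q_0$. The small support also gives $\norm{F_{q,s}-F_{q,s'}}_{L^1}\le C2^{-L/2}\norm{F_{q,s}-F_{q,s'}}$. With \eqref{eq:peak} we conclude
\begin{equation}\label{eq:hq}
\norm{h_{q,s}}\le C2^{-L/2},\qquad \norm{h_{q,s}-h_{q,s'}}^2\le C4^{-q}|s-s'|.
\end{equation}

In block $q$ we let $s$ run from $t_q-3/q$ to $t_q+3/q$ in $8^L$ equal steps and list the functions $h_{q,s}$. The last function is zero, and it is counted as the first one of the next block. This defines $h_n$ for $n\ge0$. During block $q$ we let $g_n$ decrease linearly from $G_q=A_04^{-q}/q$ to $G_{q+1}$.

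For $j<n$ in one block, including its endpoint, we have $g_j-g_n\ge A_04^{-q}|s-s'|/8$. By \eqref{eq:hq} we can fix $A_0$, independently of $q_0$, such that $\norm{h_j-h_n}^2\le\frac\eps2(g_j-g_n)$. For indices in different blocks we compare both functions with a zero function between them and lose at most a factor $2$. Thus (H1) and (H2) hold, and $g_0\le\eps$ for large $q_0$.

Let $L_n$ be the value of $L$ in the block of $n$, and set $\alpha_n=\exp(-\sum_{k\le n}L_k^2)$. For large $q_0$ we have
\[
n\le2\cdot8^{L_n},\qquad \delta_k\ge9^{-L_n}\ \ (k\le n),\qquad \alpha_n/\alpha_k\le e^{-L_n^2}\ \ (k<n).
\]
Both $\norm{h_n}_{C^r}$ and $\max_{k\le n}\mu_k^{-r-1}$ are bounded by $C_re^{C_rL_n}$. So (H3) holds for large $q_0$. Let $S$ be the operator from Proposition~\ref{prop:real}.

The steps in $s$ are shorter than $4^{-L}$. Hence, if $x\in D\setminus B$ and $x_1\in I_q$, then $h_n(x)=\omega_q(x)$ for some $n$ in block $q$. This means $u_{\alpha_n}(x)=0$ for even $q$ and $u_{\alpha_n}(x)=b(x)$ for odd $q$.

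It remains to estimate the error. Let $\alpha_{n+1}\le\alpha\le\alpha_n$ with $n$ in block $q$. Then $\ell(\alpha)\le CL$, and \eqref{eq:basic} gives $\norm{u_\alpha-u_{\alpha_n}}^2\le\delta_n\le8^{-L}$. Each block contributes at most $G_q/G_{q+1}\le8$ to $\Lambda_n^2$, so $\Lambda_n^2\le8q$. By \eqref{eq:errbound} and \eqref{eq:hq},
\[
\ell(\alpha)^2\norm{u_\alpha-\bar u}\le CL^2\bigl(2^{-L/2}+4^{-q}q^{-1/2}\bigr)\le Cq^{-1/2},
\]
and this tends to zero.
\end{proof}

For this operator, condition (b) must fail. By the remark before the theorem, unconstrained regularization of the same data does not converge like $\ell(\alpha)^{-p}$ for any $p>1$. In this example the inactive bounds at least double the order of convergence, while pointwise convergence fails everywhere outside $B$.

\section{Lavrentiev regularization}

We return to \eqref{eq:Pal} and show that an inactive state constraint changes none of our conclusions. The following is the exactness statement of \cite[Theorem 5.2]{LR}, for which no source condition is needed.

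\begin{lemma}\label{lem:lav}
Let $S:U\to L^\infty(D')$ be continuous and let $S\bar u\le\psi-\tau$ on $D'$ with $\tau>0$. Then there is $\alpha_0>0$ such that $u_\alpha^\lambda=u_\alpha$ for $0<\alpha\le\alpha_0$ and $0\le\lambda\le\tau/(2\norm b_\infty)$.
\end{lemma}

\begin{proof}
Since $u_\alpha\to\bar u$, we have $Su_\alpha\le\psi-\tau/2$ for small $\alpha$. Then $u_\alpha$ is admissible for \eqref{eq:Pal}. It minimizes the same functional over the larger set $\Uad$.
\end{proof}

Under these assumptions, the conclusion of Theorem~\ref{thm:ae} holds for $u_\alpha^\lambda$, uniformly in small $\lambda$.

The constructions carry over as well. Let $D'\subset D$ be arbitrary and $\inf\psi>0$. Multiplying $S\in\cS$ by a small constant $c$ only replaces $\alpha$ by $c^2\alpha$, and we may arrange that $|Su|\le\frac12\inf\psi$ whenever $0\le u\le b$. For $\lambda\le\inf\psi/(2\norm b_\infty)$ the mixed constraint is then redundant. Hence Theorems~\ref{thm:main} and~\ref{thm:sharp} and Corollary~\ref{cor:rebound} hold for $u_\alpha^\lambda$ and all such $\lambda$.

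\section{Verification of the source condition in special cases}

Let $-\Delta$ be the Dirichlet Laplacian on $D$ and $Y=L^2(D)$. We consider the elliptic control problem $S=(-\Delta)^{-1}$ and the backward heat equation $S=e^{t_0\Delta}$, $t_0>0$. In both cases $\ell(S^*S)$ is a function of $-\Delta$ which grows at most logarithmically. For $0<s<1/2$ the domain of $(-\Delta)^{s/2}$ is $H^s(D)$.

Therefore condition (b) of Theorem~\ref{thm:ae} holds as soon as $\bar u\in H^s(D)$ for some $s>0$. This includes all bounded solutions of bounded variation. For these solutions the control constraints become inactive at almost every point at which they are inactive for $\bar u$. This holds for $\lambda=0$ even if the state constraint is active.

\section*{Conclusion}

For smooth solutions strictly between the bounds, we characterized the sequences which constrained Tikhonov regularization can produce outside a small ball. Finite quadratic variation is necessary, and it is sufficient even among injective operators with smooth kernels. Thus the source condition in \cite{LR} does more than provide a rate: without it, inactive bounds can destroy the linear structure of the method for arbitrarily small parameters. Two properties survive, both with optimal exponents. The error rebounds at most to its square root, up to a constant, and a rate $(\log\log1/\alpha)^{-p}$ with $p>2$ makes the bounds inactive almost everywhere. Our operators are built for the given sequence. It remains open which paths occur in narrower classes, such as convolution operators.

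\begin{thebibliography}{99}

\bibitem{BP} J.~Bolte and E.~Pauwels. Curiosities and counterexamples in smooth convex optimization. arXiv:2001.07999, 2020.

\bibitem{CDY} P.~Chen, X.~T. Duong, and L.~Yan. Almost everywhere convergence of spectral sums for self-adjoint operators. arXiv:2109.01778, 2021.

\bibitem{CW} C.~Cuny and M.~Weber. On N\"orlund summation and ergodic theory, with applications to power series of Hilbert contractions. arXiv:1707.00104, 2017.

\bibitem{vD} N.~von Daniels. Tikhonov regularization of control-constrained optimal control problems. arXiv:1704.05797, 2017.

\bibitem{EHN} H.~W. Engl, M.~Hanke, and A.~Neubauer. \emph{Regularization of Inverse Problems}. Kluwer, Dordrecht, 1996.

\bibitem{GPS} A.~Greenbaum, V.~Pt\'ak, and Z.~Strako\v s. Any nonincreasing convergence curve is possible for GMRES. \emph{SIAM J. Matrix Anal. Appl.}, 17:465--469, 1996.

\bibitem{KS} B.~S. Kashin and A.~A. Saakyan. \emph{Orthogonal Series}. American Mathematical Society, Providence, 1989.

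\bibitem{LR} D.~A. Lorenz and A.~R\"osch. Error estimates for joint Tikhonov- and Lavrentiev-regularization of constrained control problems. arXiv:0909.4648, 2009.

\bibitem{Mor} F.~M\'oricz. Moment inequalities and the strong laws of large numbers. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 35:299--314, 1976.

\bibitem{Neu} A.~Neubauer. Tikhonov-regularization of ill-posed linear operator equations on closed convex sets. \emph{J. Approx. Theory}, 53:304--320, 1988.

\bibitem{Sh} Y.~Shehu. Strong hierarchical selection for inertial forward--backward at the critical Tikhonov exponent. arXiv:2611.40145, 2026.

\bibitem{WW} D.~Wachsmuth and G.~Wachsmuth. Regularization error estimates and discrepancy principle for optimal control problems with inequality constraints. \emph{Control Cybernet.}, 40:1125--1158, 2011.

\end{thebibliography}
\end{document}
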